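# The Capacity of Convex Layer Aggregation: A Sharp Threshold in the Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer spectral graph clustering (SGC) averages the layers of a graph with convex weights and clusters the lowest Laplacian eigenvectors. Eigenvectors that are constant on each cluster are the mark of a reliable result. This paper asks how many layers it takes before some choice of weights produces that mark for a partition named in advance. For $n$ nodes and about $\alpha n$ random layers carrying weak signals or none, we establish a phase transition at an explicit ratio $\alpha^*$. Above it, some weights make the eigenvectors exactly cluster-wise constant. Below it, no weights do so even approximately. The ratio does not depend on the edge distributions, and the result covers layers whose degrees grow just faster than $\log n$. For pure noise and a bisection, $6.92<\alpha^*<6.96$. Thus seven Erdős–Rényi layers per node suffice to manufacture almost any bisection.

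## I. Introduction

A multilayer graph records several relations on one set of nodes. When each time step or each ballot is a layer, the number $L$ of layers can be comparable to the number $n$ of nodes. Chen and Hero [1] cluster such graphs by applying SGC to a convex combination of the layers. They call the outcome reliable when the eigenvector matrix is *cluster-wise separable*, meaning that nodes of the same cluster have identical rows. Their algorithm, MIMOSA, adapts the weights to the data and tests for this regime.

The analysis in [1] fixes the weights and the number of layers. Once the weights are tuned, however, every layer is a free parameter, and separability might reflect the tuning instead of the graph. This raises a question of capacity. *How many layers are needed before some weight vector makes a prescribed partition separable, even if the layers know nothing about it?*

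There are two main contributions. The first is the exact threshold on $L/n$, for any fixed number of clusters, any cluster proportions and any bounded profile of weak signals. The second concerns pure noise. Above the threshold almost every partition can be manufactured, and for equal cluster sizes the result satisfies the reliability inequality of MIMOSA.

Sec. II discusses related work and Sec. III defines the model. Sec. IV states the phase transitions, Sec. V applies them to MIMOSA, and Sec. VI concludes. The proofs are in the supplementary material.

## II. Related Work

The phase transition in [1] extends the single-layer analysis of [2] and occurs in the noise level. Taylor et al. [3] study the detectability of a uniform layer average. Huang, Weng and Feng [4] determine optimal convex weights in a planted partition model with $L$ fixed. Lin and Shirazi [5] ask which vectors can be Fiedler vectors when every edge has its own weight. To our knowledge, the capacity of a family of random layers has not been determined before.

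The question is analogous to the perceptron capacity problem of Cover [6]. For Gaussian layers of pure noise, conic geometry [7], [8] reduces it to a statistical dimension, which still has to be computed. The universality theorem of Oymak and Tropp [9] locates such transitions up to an error $o(D)$ in ambient dimension $D$. Here $D=\binom n2$ and the threshold has order $n$, so that error is too large. The layers may also be very sparse.

Sharp thresholds for a different random semidefinite program, ellipsoid fitting, were obtained in [10]–[13]. Like [10] and [11], we compare with a Gaussian model, and like [11] we correct an approximate solution to an exact one.

Several other ingredients are borrowed. The spectral bound in Sec. E is the scalar case of Lehner's formula [14]. The dual vectors in Sec. F are built by Bolthausen's conditioning [15], and their constant-norm case corresponds to a result of Montanari and Sen [16]. The smoothing follows Chatterjee [17]. Lemma 3 combines an exponential inequality in the style of Delyon [18] with a Kashin-type argument [19].

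## III. Multilayer Graph Model and Cluster-Wise Separability

### A. Multilayer graph model

Fix $K\ge2$ and a partition $\mathcal C_1,\dots,\mathcal C_K$ of the nodes, with sizes $n_k$. Throughout,
$$n\to\infty,\qquad n_k/n\to\pi_k>0,\qquad L/n\to\alpha\in(0,\infty).$$
The abbreviation w.h.p. means with probability tending to one.

Let $Z$ be the $n\times K$ membership matrix, and let $Q$ be the orthogonal projector onto the vectors that sum to zero on every cluster. Write $\mathcal L(W)=\operatorname{diag}(W\mathbf 1)-W$. Put $N_{ij}=1/n_k$ for distinct $i,j\in\mathcal C_k$, and $N_{ij}=0$ otherwise. Then $\mathcal L(N)=Q$.

### B. Multilayer signal plus noise model

Layer $\ell$ has symmetric nonnegative edge weights
$$W^{(\ell)}_{ij}=\mu_\ell+\sigma_\ell\big(\theta_\ell N_{ij}+X^{(\ell)}_{ij}\big),\qquad i\ne j,\tag{1}$$
with deterministic $\mu_\ell$, $\theta_\ell$ and $\sigma_\ell>0$. We make two assumptions.

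- The $X^{(\ell)}_{ij}$, $i<j$, are independent and centered. Uniformly, $|X^{(\ell)}_{ij}|\le M$ and $\operatorname{Var}X^{(\ell)}_{ij}=1+O(M/n)$, where $M\ge1$ and $M^2\log n=o(n)$.
- The signals $\boldsymbol\theta=(\theta_\ell)$ are uniformly bounded, and their empirical law converges to the law of a random variable $\theta$.

For example, layer $\ell$ may be a block model with edge probability $\mu_\ell$ between clusters and $\mu_\ell+\sigma_\ell\theta_\ell/n_k$ within $\mathcal C_k$, where $\sigma_\ell^2=\mu_\ell(1-\mu_\ell)$. The first assumption then holds if $\min_\ell n\sigma_\ell^2/\log n\to\infty$. This is the signal scale at which the layer average becomes detectable [3]. *Pure noise* means $\boldsymbol\theta=0$, and includes Erdős–Rényi layers of unequal densities.

### C. Convex layer aggregation and separability

For $w$ in the probability simplex, let $\mathbf L^w=\sum_\ell w_\ell\mathcal L(W^{(\ell)})$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. As in [1], the eigenvector matrix $Y\in\mathbb R^{n\times(K-1)}$ minimizes $\operatorname{tr}(Y^T\mathbf L^wY)$ subject to $Y^TY=I$ and $Y^T\mathbf 1=0$.

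We say that $w$ *separates* the partition if $\lambda_K<\lambda_{K+1}$ and $QY=0$. K-means on the rows of $Y$ then has this partition as its zero-cost solution. In general, $\|QY\|_F$ is the $\sin\Theta$ distance from $Y$ to the centered cluster-wise constant vectors. Whether a separating $w$ exists is a semidefinite feasibility problem.

## IV. Phase Transitions in the Number of Layers

This section defines the critical ratio and states two theorems. Theorem 1 is the general phase transition. Theorem 2 treats pure noise, where all partitions can be considered at once.

### A. The critical ratio

Let $g$ be standard normal and independent of $\theta$. Call $(\rho,z)$ *admissible* if $\rho_1,\dots,\rho_K$ are positive square-integrable functions of $g$ and $z$ is a real number with $z\ge\sum_k\pi_k\mathbb E\rho_k^{-1}$. For real $x$, put $b_k=\mathbb E\rho_k+z-x$ and $\bar b=\sum_k\pi_kb_k$, and define
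$$\Gamma_x(\rho,z)=K-1+\frac12\Big(\sum_kb_k^2-\bar b^2\Big)+\sum_k\operatorname{Var}\big(\rho_k-\sqrt{\pi_k}\,g\big).\tag{2}$$
Let $\Gamma(x)$ be the minimum of (2) over admissible points, and let
$$\Delta(\alpha)=\sup\Big\{\mathbb E[gu]-\sqrt{\Gamma(\mathbb E[\theta u])}\;:\;u=u(g,\theta)\ge0,\ \mathbb Eu^2\le\alpha\Big\}.\tag{3}$$
By Lemma 1, $\Delta$ is strictly increasing and has a unique zero $\alpha^*\ge2(K-1)$.

The three terms of (2) are three costs. The first equalizes the weight that each node sends to each foreign cluster. The second moves the block averages. The third reshapes the within-cluster degrees so that no other eigenvalue falls below those of the partition.

### B. Phase transition under weak signals

Let $\hat t^w$ be the average aggregated weight of a between-cluster pair.

**Theorem 1 (capacity).** Consider model (1).

(a) If $\alpha>\alpha^*$, then w.h.p. some $w$ separates the partition. It can be chosen so that the products $w_\ell\sigma_\ell$ are within a constant factor of one another, every node outside $\mathcal C_k$ sends total weight exactly $n_k\hat t^w$ to $\mathcal C_k$, and
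$$\lambda_2=\dots=\lambda_K=n\hat t^w<\lambda_{K+1}.$$

(b) If $\alpha<\alpha^*$, there is $\varepsilon>0$ such that w.h.p. $\|QY\|_F\ge\varepsilon$ for every $w$ and every eigenvector matrix $Y$ of $\mathbf L^w$.

Exact and approximate separability therefore have the same threshold. It depends only on the cluster proportions and the law of $\theta$. It is finite even if every layer has a negative signal. Positive signals help only to a point, since $\alpha^*\to2(K-1)$ when $\theta$ is a constant tending to infinity.

### C. Phase transition under pure noise

**Theorem 2 (manufactured clusters).** Let $\boldsymbol\theta=0$, and let $\mathcal P$ be the set of all partitions with sizes $n_1,\dots,n_K$. Then $\alpha^*=2\Gamma(0)$, and the following hold.

(a) The fraction of partitions in $\mathcal P$ that some $w$ separates tends in probability to $1$ if $\alpha>\alpha^*$, and to $0$ if $\alpha<\alpha^*$.

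(b) Let $H_\pi=-\sum_k\pi_k\log\pi_k$. If $\sqrt\alpha<\sqrt{\alpha^*}-2\sqrt{H_\pi}$, then the conclusion of Theorem 1(b) holds simultaneously for all partitions in $\mathcal P$.

(c) If $\pi_k=1/K$ for all $k$, then
$$\alpha^*=2(K-1)+\min_{\rho>0}\Big\{(K-1)\big(\mathbb E\rho+\mathbb E\rho^{-1}\big)^2+2\operatorname{Var}\big(\sqrt K\rho-g\big)\Big\}.\tag{4}$$
In particular $6(K-1)\le\alpha^*\le6(K-1)+2$. For $K=2$, $6.92<\alpha^*<6.96$.

The linear constraints account for only $2(K-1)$ in (4). About two thirds of the layers go to placing the partition at the bottom of the spectrum. For equal proportions, the ratio of the bounds in (a) and (b) tends to one as $K$ grows. The passage from no separable partition to almost all of them is then relatively narrow.

## V. Consequences for MIMOSA

Let $\mathbf L^w_k$ be the Laplacian of the aggregated graph induced on $\mathcal C_k$. Under block-wise identical noise, the reliability inequality of [1] is
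$$\hat t^w<\hat t^w_{\rm LB}:=\frac{\min_k\sum_{j=2}^K\lambda_j(\mathbf L_k^w)}{(K-1)\max_kn_k}.\tag{5}$$

**Corollary 1.** If $n_k=n/K$ for all $k$ and $\alpha>\alpha^*$, then the weights of Theorem 1(a) satisfy (5).

For Erdős–Rényi layers, the null hypotheses of MIMOSA's per-layer homogeneity tests are also true. Inequality (5) is therefore no safeguard once the weights range over the whole simplex. MIMOSA itself searches a short list of weights, and the corollary does not say that it errs. The margin proved in (5) is only on the scale of the noise fluctuations.

## VI. Conclusion

Convex layer aggregation has a sharp and universal capacity, linear in the number of nodes. Beyond it, cluster-wise separability is no longer evidence of clusters. Two thresholds remain undetermined: the one at which *some* partition first becomes separable, and the one at which K-means returns a prescribed partition without separability.

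# Supplementary Material

### A. Notation and cited results

A symmetric matrix with zero diagonal is viewed as a vector indexed by the pairs $e=\{i,j\}$. We write $\langle A,B\rangle=\sum_eA_eB_e$ and $|A|^2=\langle A,A\rangle$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$ do not depend on $n$.

Let $G_0,G^{(1)},\dots,G^{(L)}$ be independent standard Gaussian vectors in this space, and let $h\in\mathbb R^L$ be an independent standard Gaussian vector. Put $X(v)=\sum_\ell v_\ell X^{(\ell)}$, and define $G(v)$ likewise. With $v_\ell\propto w_\ell\sigma_\ell$, the restriction of $\mathbf L^w$ to $\mathbf 1^\perp$ equals
$$\mathcal L(X(v))+(\boldsymbol\theta^Tv)\,Q,\tag{S1}$$
up to a positive factor and an added multiple of the identity.

Besides textbook inequalities, we use two results.

*Gordon's inequality* [7], [20]. Let the matrix $\mathbf B$ and the vectors $g_1,g_2$ have independent standard normal entries. For $a,b$ ranging over compact sets, continuous $\psi$ and real $s$,
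$$\mathbb P\big(\min_a\max_b\{b^T\mathbf Ba+\psi(a,b)\}<s\big)\le2\,\mathbb P\big(\min_a\max_b\{\|a\|g_1^Tb+\|b\|g_2^Ta+\psi(a,b)\}\le s\big).$$

*Stahl's theorem* [21]. For symmetric $A,E$, there is a positive measure $m$ on $[-\|E\|,\|E\|]$ with $\operatorname{tr}e^{A+sE}=\int e^{s\xi}\,dm(\xi)$ for all real $s$.

### B. The variational problem

Put $\nu_k=b_k-\pi_k\bar b$ and $\nu=\sum_k\nu_k$.

**Lemma 1.** The minimum $\Gamma(x)$ is attained. At a minimizer, $\nu>0$, all $b_k>0$, $z=\sum_k\pi_k\mathbb E\rho_k^{-1}$, and
$$2\big(\rho_k-\mathbb E\rho_k-\sqrt{\pi_k}\,g\big)=\nu\pi_k\rho_k^{-2}-\nu_k.\tag{S2}$$
Consequently $\mathbb E\rho_k^{-4}<\infty$, $\nu_k=\nu\pi_k\mathbb E\rho_k^{-2}$ and $\sum_k\pi_k\mathbb E\rho_k^{-2}=1$. Moreover, $\sqrt\Gamma$ is Lipschitz, and $\Delta$ is strictly increasing with a unique zero $\alpha^*\ge2(K-1)$.

*Proof.* We have $\sum b_k^2-\bar b^2\ge(1-\sum\pi_k^2)\sum b_k^2$. Since $\mathbb E\rho_k$ and $z$ are positive, minimizing sequences are bounded in $L^2$. The admissible set is convex, and it is closed by Fatou's lemma. A weak limit is therefore a minimizer.

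Write $z=\sum\pi_k\mathbb E\rho_k^{-1}+s$ with $s\ge0$. Varying $\rho_k$ to $\rho_k(1+\epsilon\varphi)$, with $\varphi$ bounded and $s$ fixed, gives (S2). Varying $s$ gives $\nu\ge0$ and $\nu s=0$. If $\nu=0$, then (S2) makes $\rho_k$ a nonconstant affine function of $g$, contradicting positivity. So $\nu>0$ and $s=0$.

The moment statements follow from (S2) and its expectation, and they give $\nu_k>0$. Since $\sum\pi_k\nu_k=\bar b(1-\sum\pi_k^2)$, we get $\bar b>0$ and hence $b_k>0$.

The square root of (2) is jointly convex in $(\rho,z,x)$, so $\sqrt\Gamma$ is convex. It grows at most linearly, as $\rho_k=z=1$ shows, and hence it is Lipschitz. It follows that $\Delta$ is concave and nondecreasing. Large multiples of $\mathbf 1\{g>s\}$, with $s$ large, show that $\Delta$ is unbounded, so it is strictly increasing. Finally, $\Delta(\alpha)\le\sqrt{\alpha/2}-\sqrt{K-1}$. ∎

For large $x$, the choice $\rho_k=x/2+\sqrt{\pi_k}\max(g,-x/4)$, $z=x/2$ shows that $\Gamma(x)\to K-1$. Taking $u=\sqrt{2\alpha}\,g_+$ then gives the limit stated after Theorem 1.

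### C. Block degrees

A *star* is the indicator of the pairs joining one node to the other nodes of one cluster. Let $\mathcal D$ be the span of the stars and $\Pi$ the projector onto it. Then $\dim\mathcal D\le Kn$, and $\Pi W$ determines the weight that each node sends to each cluster.

On a cross block, an element of $\mathcal D$ has the form $a_i+a'_j$ with $\sum a_i=0$, and its squared norm is $n_l\|a\|^2+n_k\|a'\|^2$. On a diagonal block it has the form $a_i+a_j$, with squared norm at least $(n_k-2)\|a\|^2$. So each $A\in\mathcal D$ is the off-diagonal part of $UZ^T+ZU^T$ for some $U$ with $\|U\|_F\le C|A|/\sqrt n$. Since $QZ=0$ and $\langle W,A\rangle=\operatorname{tr}(Z^TWU)$,
$$\max_e|A_e|+\|QAQ\|\le C|A|/\sqrt n\quad(A\in\mathcal D),\qquad|\Pi W|\le C\|W\|.\tag{S3}$$

We fix an orthonormal basis $\{E_a\}$ of $\mathcal D$. For $i\in\mathcal C_k$, let $\mathrm{St}_i$ be the star of $i$ in its own cluster and $\overline{\mathrm{St}}$ the average of these stars, and take
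$$E_i=\frac{\mathrm{St}_i-\overline{\mathrm{St}}}{\sqrt{n_k-2}}+\frac{\overline{\mathrm{St}}}{\sqrt{2n_k-2}}.$$

On the block $\mathcal C_k\times\mathcal C_l$, $k<l$, take the normalized row indicators and the matrices $\mathbf 1f^T/\sqrt{n_k}$. Here $f$ runs over the zero-sum Haar vectors obtained by repeatedly halving $\mathcal C_l$ as evenly as possible. The Haar vector of a set of size $s$ has entries at most $\sqrt{2/s}$, and the sets containing a given node shrink geometrically. Hence
$$\sum_a|E_a(e)|\le C/\sqrt n\quad\text{for every pair }e.\tag{S4}$$

For $r\in\mathbb R^n$ with cluster averages $\bar r_k$, and scalars $t,\zeta$, define the *target* $T(r)\in\mathcal D$ by
$$T(r)_{ij}=\frac t{\sqrt n}+\begin{cases}\dfrac{\sqrt n}{n_k}\,(r_i+r_j-\bar r_k+\zeta),&i,j\in\mathcal C_k,\\[1mm]0,&i,j\text{ in different clusters}.\end{cases}$$
It is affine in $r$. Its Haar coordinates vanish, its row coordinates equal $t\sqrt{n_l/n}$, and
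$$\langle E_i,T(r)\rangle=\frac{\sqrt{n(n_k-2)}}{n_k}(r_i-\bar r_k)+\sqrt{\frac{n_k-1}{2}}\Big(\frac t{\sqrt n}+\frac{\sqrt n}{n_k}(\bar r_k+\zeta)\Big).\tag{S5}$$
All coordinates are therefore bounded when $r$ is bounded.

**Lemma 2.** Let $(\rho,z)$ be admissible. Put $t=-\bar b$, $\zeta=z-x$, $g_i=\langle E_i,G_0\rangle$, and $r_i=\rho_k(g_i)$ for $i\in\mathcal C_k$. Then $|T(r)-\Pi G_0|^2/n\to\Gamma_x(\rho,z)$ in probability. At a minimizer, also $\langle T(r),T(r)-\Pi G_0\rangle/n\to\nu z-\nu x/2$.

*Proof.* Apply the law of large numbers in the basis $\{E_a\}$. The cross blocks contribute $K-1+\frac12t^2(1-\sum\pi_k^2)$ to the first limit. By (S5), block $k$ contributes $\operatorname{Var}(\rho_k-\sqrt{\pi_k}g)+\nu_k^2/2$. These terms sum to (2).

In the same way, the second limit is
$$\tfrac12\sum_k\nu_kb_k+\sum_k\mathbb E\big[\rho_k(\rho_k-\mathbb E\rho_k-\sqrt{\pi_k}g)\big].$$
By (S2), the last sum equals $\frac12\nu z-\frac12\sum\nu_k\mathbb E\rho_k$. Substituting $b_k=\mathbb E\rho_k+z-x$ gives the claim. ∎

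### D. Uniform bounds and Gaussian comparison

**Lemma 3.** W.h.p., for all $a\in\mathbb R^L$ and $y\in\mathbb R^n$,
$$\|X(a)\|\le Cn\|a\|_\infty,\qquad\|\mathcal L(X(a))y\|\le Cn\|a\|\,\|y\|_\infty.\tag{S6}$$
If $\alpha>K$, then w.h.p. every $R\in\mathcal D$ equals $\Pi X(a)$ for some $a$ with $\|a\|_\infty\le C|R|/n$.

*Proof.* Since $M^2\log n=o(n)$, Chernoff's bound shows that w.h.p. all sums $\sum_\ell(X^{(\ell)}_{ij})^2$ and $\sum_j(X^{(\ell)}_{ij})^2$ are at most $Cn$. Index the array by $m=(\ell,e)$. The inequality $e^{s-s^2/2}\le1+s+s^2/2$ gives, for fixed coefficients $q_m$,
$$\mathbb P\Big(\sum_mq_mX_m>s+\sum_mq_m^2\big(X_m^2/2+1\big)\Big)\le e^{-s}.$$

Apply this to $y'^TX(a)y$, where one of $a,y$ is a sign vector and the other two vectors lie in $1/4$-nets of unit spheres. There are $e^{O(n)}$ choices, and on the event above the quadratic term is at most $Cn$. A union bound and multilinearity give the first inequality and $\|X(a)y\|\le Cn\|a\|\|y\|_\infty$. Taking $y=\mathbf 1$ controls the diagonal of the Laplacian, which proves (S6).

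For $A\in\mathcal D$, put $\|A\|_X=\sum_\ell|\langle X^{(\ell)},A\rangle|$. By (S3) and (S6), $\|A\|_X\le Cn|A|$. For fixed $A$ with $|A|=1$, (S3) and the Berry–Esseen theorem show that each $\langle X^{(\ell)},A\rangle$ is within $O(M/\sqrt n)$ of standard normal in Kolmogorov distance. Hence, for fixed $\epsilon$ and large $n$,
$$\mathbb P(\|A\|_X\le\epsilon L)\le e^L\prod_\ell\mathbb Ee^{-|\langle X^{(\ell)},A\rangle|/\epsilon}\le(3\epsilon)^L.$$

The unit sphere of $\mathcal D$ has a $c\epsilon$-net of size $(C/\epsilon)^{Kn}$. As $\alpha>K$, a union bound with small $\epsilon$ gives $\|A\|_X\ge cn|A|$ on all of $\mathcal D$. Since $\|\cdot\|_X$ is the support function of $\{\Pi X(a):\|a\|_\infty\le1\}$, this set contains the ball of radius $cn$. ∎

**Lemma 4.** For $\gamma$ in a finite set, let $f_\gamma$ be a smooth function of a matrix $W$, and let $v_\gamma\in\mathbb R^L$ satisfy $\|v_\gamma\|\le1$ and $\|v_\gamma\|_\infty\le\tau$. Let $D_{j,e}$ be the supremum of $|\partial_e^jf_\gamma|$ over shifts of $W_e$ by at most $2M\tau$. Suppose that, uniformly in $\gamma$ and $W$,
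$$M\tau\max_eD_{1,e}=O(1),\qquad\sum_e\big(D_{1,e}^3+D_{2,e}^{3/2}+D_{3,e}\big)=O(\sqrt n).$$
Then $\Phi(X)=\log\sum_\gamma e^{-f_\gamma(X(v_\gamma))}$ satisfies
$$\mathbb E\Phi(X)-\mathbb E\Phi(G)=O(M+M\tau\sqrt n),\qquad\operatorname{Var}\Phi(X)=O(n).$$

*Proof.* Let $\mathrm{Av}$ average over $\gamma$ with weights proportional to $e^{-f_\gamma}$. For $m=(\ell,e)$, let $\Phi_{j,m}$ be the supremum of $|\partial_m^j\Phi|$ over shifts of coordinate $m$ by at most $2M$. Such a shift changes each weight by a bounded factor. Differentiation and Hölder's inequality give
$$\Phi_{3,m}\le C\,\mathrm{Av}\big[|v_{\gamma,\ell}|^3(D_{1,e}^3+D_{2,e}^{3/2}+D_{3,e})\big],$$
$$\Phi_{2,m}+\Phi_{1,m}^2\le C\,\mathrm{Av}\big[v_{\gamma,\ell}^2(D_{1,e}^2+D_{2,e})\big].$$
So $\sum_m\Phi_{3,m}=O(\tau\sqrt n)$ at every point. Hölder's inequality over the pairs gives $\sum_m(\Phi_{2,m}+\Phi_{1,m}^2)=O(n)$. The Efron–Stein inequality now bounds the variance.

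Along the path $\sqrt s\,X+\sqrt{1-s}\,G$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Phi=\frac12\sum_m\mathbb E\big[s^{-1/2}X_m\partial_m\Phi-\partial_m^2\Phi\big].$$
Expand each term about $X_m=0$. We have $\mathbb EX_m=0$, $\mathbb EX_m^2=1+O(M/n)$ and $\mathbb E|X_m|^3\le2M$. The term is thus at most $C\,\mathbb E[M\Phi_{3,m}+(M/n)\Phi_{2,m}]$ in absolute value. Summing over $m$ and integrating in $s$ completes the proof. ∎

### E. Proof of Theorem 1(a)

*Step 1: parameters.* We have $\Delta(\alpha)>0$. Since $\Delta$ is strictly increasing, near-maximizers in (3) have $\mathbb Eu^2$ near $\alpha$. By approximation we can therefore choose a continuous $u$ with $\mathbb Eu^2=\alpha$, and an admissible $(\rho,z)$, such that
$$\mathbb E[gu]>\sqrt{\Gamma_x(\rho,z)},\qquad x=\mathbb E[\theta u],$$
and such that $u$ and all $\rho_k$ are bounded away from $0$ and $\infty$.

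Fix small $\delta,\eta>0$. Use the target with $t=-\bar b$ and $\zeta=z-x+3\delta$, and define the compact convex sets
$$\mathcal V=\big\{v:\|v\|\le1,\ \eta\le\sqrt n\,v_\ell\le\eta^{-1},\ \boldsymbol\theta^Tv\ge(x-\delta)\sqrt n\big\},$$
$$\mathcal R=\Big\{r\in[\eta,\eta^{-1}]^n:\tfrac1n\textstyle\sum_ir_i^{-1}\le z+\delta\Big\}.$$
Put $R=\Pi W-T(r)$ and form the $3n\times3n$ block-diagonal matrix
$$A(W,r)=Q\big[W-\sqrt n\operatorname{diag}(r_i+z+\delta)\big]Q\ \oplus\ R\ \oplus\ (-R).$$
Its largest eigenvalue is nonnegative. Steps 2–4 prove that
$$\mathbb E\min_{(v,r)\in\mathcal V\times\mathcal R}\lambda_{\max}\big(A(X(v),r)\big)=o(\sqrt n).\tag{S7}$$

*Step 2: matching the degrees for Gaussian layers.* Apply Gordon's inequality to
$$\min_{E\in\mathcal D,\,|E|=1}\ \max_{v\in\mathcal V}\Big\{\langle G(v),E\rangle+\max_{r\in\mathcal R}\langle-T(r),E\rangle\Big\}.\tag{S8}$$
Let $v^0$ be the unit vector proportional to $(u(h_\ell,\theta_\ell))_\ell$, and let $r^0_i=\rho_k(g_i)$. W.h.p. they lie in $\mathcal V$ and $\mathcal R$. By Lemma 2, the comparison problem has value at least
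$$h^Tv^0-|\Pi G_0-T(r^0)|\ge\sqrt n\Big(\mathbb E[gu]-\sqrt{\Gamma_x(\rho,z)}-C\delta-o_P(1)\Big).$$
This is positive w.h.p. when $\delta$ is small. Now (S8) is the minimum over the sphere of the support function of the convex set $\{\Pi G(v)-T(r)\}$. So w.h.p. this set contains $0$.

*Step 3: a randomized choice of $(v,r)$.* Fix $\epsilon>0$, and let $\mathcal S$ be an $\epsilon$-net of $\mathcal V\times\mathcal R$ for the metric $\|v-v'\|+\|r-r'\|/\sqrt n$. Its size is $e^{O(n)}$, so we can fix a constant $\beta$ with $\log|\mathcal S|\le\beta\epsilon^2n$. Put
$$H=\beta\sum_a\phi(R_a),\qquad R_a=\langle E_a,R\rangle,\qquad\phi(s)=\sqrt{1+s^2}-1.$$
In this step $W=G(v)$, and $\mathrm{Av}$ averages over $\mathcal S$ with weights proportional to $e^{-H}$. Constants in this step do not depend on $\epsilon$ or $\beta$.

The operator norm of the Gaussian map $v\mapsto\Pi G(v)$, divided by $\sqrt n$, has bounded moments and is bounded w.h.p. Step 2 thus gives $\mathbb E\min_{\mathcal S}|R|^2\le C\epsilon^2n$ for large $n$. Since $\mathrm{Av}[H]\le\min H+\log|\mathcal S|$,
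$$\mathbb E\,\mathrm{Av}\sum_a\phi(R_a)\le C\epsilon^2n.$$

Let $\mathrm{Av}_a$ be the average with the term $a$ deleted from $H$. The factor $e^{-\beta\phi(R_a)}$ decreases in $|R_a|$, so Chebyshev's association inequality gives $\mathrm{Av}[R_a^4]\le\mathrm{Av}_a[R_a^4]$. The weights of $\mathrm{Av}_a$ are independent of $(\langle E_a,G^{(\ell)}\rangle)_\ell$, and the target has bounded coordinates. Hence $\mathbb E\,\mathrm{Av}[R_a^4]\le C$. From $s^2\le(2+\epsilon^{-1})\phi(s)+\epsilon^2s^4$ we obtain
$$\mathbb E\,\mathrm{Av}|R|^2\le C\epsilon n.\tag{S9}$$

For the first block of $A$, replace each $\Pi G^{(\ell)}$ by an independent copy. This gives a standard Gaussian array $G'$ that is independent of the weights of $\mathrm{Av}$. By (S3), $\mathbb E\sup_{v\in\mathcal V}\|Q(G(v)-G'(v))Q\|=O(1)$.

For fixed $v$, the matrix $G'(v)$ is $\|v\|$ times a GOE matrix $\tilde G$ of off-diagonal variance one, with its diagonal deleted. For unit vectors, $\operatorname{Var}(y^T\tilde Gy-y'^T\tilde Gy')\le4\|y-y'\|^2$. The Sudakov–Fernique inequality, with a standard Gaussian vector $\xi$, gives
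$$\mathbb E\lambda_{\max}\big(\|v\|\tilde G-\sqrt n\operatorname{diag}(r)\big)\le\mathbb E\sum_i\max_{y_i}\big(2\|v\|\xi_iy_i-\sqrt n\,r_iy_i^2\big)\le\sqrt n\,(z+\delta).$$
This eigenvalue has bounded variance, and the deleted diagonal has expected norm $O(\sqrt{\log n})$. Together with (S9), this yields
$$\mathbb E\,\mathrm{Av}[\lambda_{\max}(A)]\le C\sqrt{\epsilon n}\quad\text{for large }n.\tag{S10}$$

*Step 4: transfer to the true layers.* Let $\kappa=n^{-1/3}$ and $F=\kappa^{-1}\log\operatorname{tr}e^{\kappa A}$. Then $0\le F-\lambda_{\max}(A)\le\kappa^{-1}\log3n=o(\sqrt n)$.

We check Lemma 4 for $H$ and for $H+F$, with $\tau=(\eta\sqrt n)^{-1}$. Note that $M\tau\to0$. By (S4), $|\partial_e^jH|\le Cn^{-j/2}$ for $j\le3$, which suffices for $H$.

Put $A_e=\partial_eA$ and $\varrho=e^{\kappa A}/\operatorname{tr}e^{\kappa A}$. The linear part of $A$ maps $W$ to a matrix of Frobenius norm at most $C|W|$. In particular $\|A_e\|\le C$. Also $\|\sum_eA_e^2\|\le Cn$: the first block of this sum is at most $nI$, and each other block has trace $2\dim\mathcal D$.

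Duhamel's formula and the arithmetic–geometric mean inequality give $\partial_eF=\operatorname{tr}(\varrho A_e)$ and $0\le\partial_e^2F\le\kappa\operatorname{tr}(\varrho A_e^2)$. Therefore
$$\sum_e(\partial_eF)^2\le C,\qquad\max_e\partial_e^2F\le C\kappa,\qquad\sum_e\partial_e^2F\le C\kappa n.$$

By Stahl's theorem, $\kappa F$ is, along coordinate $e$, the log-Laplace transform of a measure on $[-C\kappa,C\kappa]$. Hence $|\partial_e^3F|\le C\kappa\,\partial_e^2F$, and $\partial_e^2F$ changes by a bounded factor under shifts of size at most one. For $F$ we thus have
$$D_{1,e}\le|\partial_eF|+C\partial_e^2F,\qquad D_{2,e}\le C\partial_e^2F,\qquad D_{3,e}\le C\kappa\,\partial_e^2F.$$
So $\max_eD_{1,e}=O(1)$, and the sum in Lemma 4 is $O(1+\kappa^{3/2}n)=O(\sqrt n)$.

Let $\Phi_0=\log\sum_{\mathcal S}e^{-H}$ and $\Phi_1=\log\sum_{\mathcal S}e^{-H-F}$. For any array, Jensen's inequality gives
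$$\min_{\mathcal S}F\le\Phi_0-\Phi_1=-\log\mathrm{Av}[e^{-F}]\le\mathrm{Av}[F].$$
Use the left inequality for $X$, Lemma 4 for $\Phi_0$ and $\Phi_1$, and the right inequality for $G$. By (S10),
$$\mathbb E\min_{\mathcal S}F(X(v),r)\le C\sqrt{\epsilon n}+O(M)+o(\sqrt n).$$
Since $M=o(\sqrt n)$ and $\epsilon$ is arbitrary, (S7) follows.

*Step 5: exact correction.* Take a minimizer $(v,r)$ in (S7). By (S3), its residual satisfies $|R|\le C\|R\|=o_P(\sqrt n)$. Since $\alpha>2(K-1)\ge K$, Lemma 3 supplies $a$ with $\Pi X(a)=R$ and $\|a\|_\infty=o_P(n^{-1/2})$. Both $\|X(a)\|$ and $\boldsymbol\theta^Ta$ are then $o_P(\sqrt n)$.

Put $v'=v-a$ and $W=X(v')$. W.h.p. $\eta/2\le\sqrt n\,v'_\ell\le2/\eta$, and $\Pi W=T(r)$ exactly.

Subtract $t/\sqrt n$ from every off-diagonal entry of $W$, and call the result $W_0$. In $W_0$, every node sends total weight zero to each foreign cluster, so $\mathcal L(W_0)Z=0$. Node $i$ has degree $\sqrt n(r_i+\zeta)+O(n^{-1/2})$.

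For a unit vector $y=Qy$, the first block of $A$ gives
$$y^TWy\le\sqrt n\sum_iy_i^2(r_i+z+\delta)+o_P(\sqrt n),$$
uniformly in $y$. Therefore
$$y^T\mathcal L(W_0)y+\boldsymbol\theta^Tv'\ge\sqrt n\,(\zeta-z-\delta+x-\delta)-o_P(\sqrt n)=\delta\sqrt n-o_P(\sqrt n).$$

With $w_\ell\propto v'_\ell/\sigma_\ell$, the aggregated graph is a positive multiple of $W_0+(\boldsymbol\theta^Tv')N$ plus a constant weight on every pair. That constant is $\hat t^w$, because the first matrix sums to zero over the cross pairs. All assertions of Theorem 1(a) follow. ∎

### F. Proofs of Theorem 1(b) and Theorem 2(b)

Let $B\in\mathbb R^{n\times q}$ and $S,U\in\mathbb R^{n\times K}$ satisfy
$$QB=B,\qquad QU=U,\qquad QS=0,\qquad\mathbf 1^TS=0,\qquad\|B\|_F=\|S\|_F.$$
Using subscripts for rows, define the *test matrix*
$$\Psi_{ij}=\|B_i-B_j\|^2-\|S_i-S_j\|^2+(U_i-U_j)^T(Z_i-Z_j).$$
Equivalently,
$$\langle W,\Psi\rangle=\operatorname{tr}B^T\mathcal L(W)B-\operatorname{tr}S^T\mathcal L(W)S+\operatorname{tr}U^T\mathcal L(W)Z.\tag{S11}$$
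In particular $\langle N,\Psi\rangle=\|B\|_F^2$. The plan is to show that every $v$ makes some test very negative, while near-separability allows none to be.

**Lemma 5.** Fix $\epsilon>0$ and a compact interval. There is a deterministic set $\mathcal T$ of $e^{O(n)}$ test matrices, with $|\Psi|=n$ and with $q$ and all entries of $B,S,U$ bounded by a constant, such that w.h.p.
$$\max_{\Psi\in\mathcal T}\ -\langle G_0+x\sqrt n\,N,\Psi\rangle\ge\big(\sqrt{\Gamma(x)}-\epsilon\big)n^{3/2}$$
for all $x$ in the interval.

*Proof.* After division by $n^{3/2}$, both sides are Lipschitz in $x$, uniformly in $\mathcal T$. So it suffices to treat one $x$. Take a minimizer of (2), take $r$ and $T(r)$ from Lemma 2, and put $\omega_i=1/r_i$. By Lemma 1, the empirical mean of $\omega$ tends to $z$ and its mean square tends to $1$. Fix a small $\epsilon_1>0$.

*Construction of $B$.* We find $B=QB$ with bounded entries such that w.h.p.
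$$\sum_i\Big(\|B_i\|^2-\frac\nu2\omega_i^2\Big)^2\le\epsilon_1^2n,\qquad\|B^TB\|_F\le\epsilon_1n,\qquad\operatorname{tr}B^TG_0B\ge(\nu z-\epsilon_1)n^{3/2}.\tag{S12}$$

Resample $\Pi G_0$ and add an independent diagonal. This gives a GOE matrix $\tilde G$, independent of $\omega$, with $\|Q(G_0-\tilde G)Q\|=o_P(\sqrt n)$ by (S3). Since $\mathbb E\rho_k^{-4}<\infty$, truncating and renormalizing $\omega$ costs an arbitrarily small error in (S12). So we may assume here that $\omega$ is bounded, and we condition on it.

We build independent standard Gaussian vectors $\xi^1,\xi^2,\dots$ and put $f^s=\omega\circ\xi^s$, the entrywise product. Start with $\xi^1$ independent of $\tilde G$. Let $P_s$ project onto the orthogonal complement of $f^1,\dots,f^{s-1}$.

Given $\xi^1,\dots,\xi^s$ and $\tilde Gf^1,\dots,\tilde Gf^{s-1}$, the matrix $P_s\tilde GP_s$ is GOE on the range of $P_s$. So $P_s\tilde GP_sf^s/\|P_sf^s\|$ is a centered Gaussian vector on that range. Its covariance is the identity, except for variance $2$ along $P_sf^s$. Divide that component by $\sqrt2$ and add an independent standard Gaussian vector in $\ker P_s$. This defines $\xi^{s+1}$, which is independent of the past. It depends on $\tilde G$ only through the past and $\tilde Gf^s$, so the induction continues.

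For fixed $s'\ge s$, independence gives $\|(I-P_s)f^{s'}\|=O_P(1)$. Also $\|f^s\|^2/n\to1$, and $\|\tilde G\|\le3\sqrt n$ w.h.p. Hence
$$(f^{s'})^T\tilde Gf^s=\sqrt n\,(f^{s'})^T\xi^{s+1}+o_P(n^{3/2})=\big(z\,\mathbf 1\{s'=s+1\}+o_P(1)\big)n^{3/2}.$$

Let column $j\le q$ of $B$ be $q^{-1}\sqrt{\nu/2}\sum_{s=(j-1)q+1}^{jq}f^s$. Then $\operatorname{tr}B^T\tilde GB=(\nu z(1-1/q)+o_P(1))n^{3/2}$. By the law of large numbers, the first two quantities in (S12) are at most $Cn/q$ and $Cn/\sqrt q$ w.h.p. Take $q$ large. Then clip the entries symmetrically at a large constant, which changes all three normalized quantities arbitrarily little. Centering on each cluster changes each entry by $o_P(1)$. This proves (S12).

*Construction of $S$ and $U$.* For $i\in\mathcal C_k$, start with $S_i$ equal to $\sqrt{b_k/(2\pi_k)}$ times the $k$-th coordinate vector, and center the columns. Then $\|S\|_F^2/n\to\sum b_k(1-\pi_k)/2=\nu/2$. Rescaling by $1+O(\epsilon_1)$ achieves $\|S\|_F=\|B\|_F$.

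For $i\in\mathcal C_k$, put $U_{ik}=0$. For $l\ne k$, put
$$U_{il}=\|B_i\|^2+\frac{\sqrt n}{n_l}\sum_{j\in\mathcal C_l}(G_0)_{ij}.$$
Clip the last term at a constant large enough that the mean square error is at most $\epsilon_1^2$, and center $U$ on each cluster.

The matrix $\Psi'_{ij}=\Psi_{ij}+2B_i^TB_j$ lies in $\mathcal D$. We claim that w.h.p.
$$\big|\Psi'-\sqrt n\,(T(r)-\Pi G_0)\big|\le C\epsilon_1n.\tag{S13}$$

The following identities hold up to errors of that total size. Inside $\mathcal C_k$, (S12) and (S2) give
$$\Psi'_{ij}\approx\frac\nu2(\omega_i^2+\omega_j^2)=\frac{\nu_k+r_i+r_j-2\mathbb E\rho_k}{\pi_k}-\frac{g_i+g_j}{\sqrt{\pi_k}}.$$
The two terms on the right are $\sqrt n\,T(r)_{ij}$ and $\sqrt n\,(\Pi G_0)_{ij}$.

Between $\mathcal C_k$ and $\mathcal C_l$, we have $\Psi'_{ij}=\|B_i\|^2+\|B_j\|^2-\|S_i-S_j\|^2-U_{il}-U_{jk}$. Its centered part is $-\sqrt n\,(\Pi G_0)_{ij}$, because $\Pi$ acts on this block by row mean plus column mean minus grand mean. Its constant part is
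$$\frac{\nu_k-b_k}{2\pi_k}+\frac{\nu_l-b_l}{2\pi_l}=-\bar b=t.$$
This proves (S13).

*The value.* By (S12), (S13) and Lemma 2, $|\Psi|=(\sqrt{\Gamma(x)}+O(\epsilon_1))n$. Using $|\Pi G_0|=O(\sqrt n)$ w.h.p., and writing $T=T(r)$, we get
$$\begin{aligned}-\langle G_0+x\sqrt nN,\Psi\rangle&\ge\sqrt n\big(|T-\Pi G_0|^2-\langle T,T-\Pi G_0\rangle\big)+\operatorname{tr}B^TG_0B-x\sqrt n\|B\|_F^2-C\epsilon_1n^{3/2}\\&\ge\big(\Gamma(x)-C\epsilon_1\big)n^{3/2}.\end{aligned}$$

Rescale so that $|\Psi|=n$. Finally, take a fine sup-norm net of the resulting bounded set of triples $(B,S,U)$. It has $e^{O(n)}$ elements. W.h.p. $\|\mathcal L(G_0)y\|\le Cn\|y\|_\infty$ for all $y$, so by (S11) passing to the net loses an arbitrarily small multiple of $n^{3/2}$. ∎

We now prove both statements. For Theorem 1(b), let $\mathcal P'$ consist of the given partition. For Theorem 2(b), let $\mathcal P'=\mathcal P$, and relabel $\mathcal T$ for each partition. In both cases the hypothesis says that
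$$c_0:=-\Delta(\alpha)-\limsup\sqrt{2\log|\mathcal P'|/n}>0.$$

*Step 1: Gaussian layers.* Fix a partition, let $v$ range over the nonnegative unit vectors, and put
$$\Xi(X)=\min_v\max_{\Psi\in\mathcal T}\ -\frac1n\big\langle X(v)+(\boldsymbol\theta^Tv)N,\Psi\big\rangle.$$
By Lemma 5, Gordon's comparison problem for $\Xi(G)$ has, w.h.p., value at least
$$\min_v\Big\{\sqrt{n\,\Gamma(\boldsymbol\theta^Tv/\sqrt n)}-h^Tv\Big\}-\epsilon\sqrt n.\tag{S14}$$

The empirical law of $(h_\ell,\theta_\ell)$ converges in quadratic Wasserstein distance to the law of $(g,\theta)$. Couple a uniform index $\ell$ with $(g,\theta)$ accordingly, and put $u=\sqrt{\alpha L}\,\mathbb E[v_\ell\mid g,\theta]$. Then $u\ge0$ and $\mathbb Eu^2\le\alpha$. Uniformly in $v$,
$$\mathbb E[gu]=h^Tv/\sqrt n+o_P(1),\qquad\mathbb E[\theta u]=\boldsymbol\theta^Tv/\sqrt n+o_P(1).$$
So (S14) is at least $(-\Delta(\alpha)-2\epsilon)\sqrt n$ w.h.p., and by Gordon's inequality so is $\Xi(G)$, with $3\epsilon$ in place of $2\epsilon$.

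The function $\Xi$ is $1$-Lipschitz in the array. Gaussian concentration and the subgaussian maximal inequality give, for small $\epsilon$ and large $n$,
$$\mathbb E\min_{\mathcal P'}\Xi(G)\ge c_0\sqrt n/2.$$

*Step 2: transfer to the true layers.* By (S6), (S11) and the boundedness of $\boldsymbol\theta$, w.h.p. the objective in $\Xi(X)$ is $C\sqrt n$-Lipschitz in $v$, for all partitions and tests. Choose a net of $e^{O(n)}$ vectors $v$ on which the minimum changes by at most $c_0\sqrt n/8$. Restricting to the net can only increase $\Xi(G)$.

For $\gamma=(\text{partition},v)$ with $v$ in the net, put
$$f_\gamma(W)=\log\sum_{\Psi\in\mathcal T}\exp\Big(-\frac\beta{\sqrt n}\big\langle W+(\boldsymbol\theta^Tv)N,\Psi\big\rangle\Big).$$
The entries of $\Psi$ are bounded, so $|\partial_e^jf_\gamma|\le Cn^{-j/2}$. Lemma 4 with $\tau=1$ gives $\Phi(X)=\mathbb E\Phi(G)+o_P(n)$.

For any array, $-\Phi/(\beta\sqrt n)$ is within $C'\sqrt n/\beta$ of the discretized $\min_{\mathcal P'}\Xi$, where $C'$ does not depend on $\beta$. Taking $\beta$ large, we conclude that w.h.p.
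$$\min_{\mathcal P'}\Xi(X)\ge c_0\sqrt n/4.\tag{S15}$$

*Step 3: near-separability contradicts (S15).* Suppose that $\|QY\|_F\le\varepsilon\le1/2$ for some partition in $\mathcal P'$ and some $w$. Let $\Lambda_0$ be the matrix (S1) with $\|v\|=1$. By (S6), $\|\Lambda_0y\|\le Cn\|y\|_\infty$ for all $y$.

After a rotation, the columns of $Y$ are eigenvectors for the $K-1$ lowest eigenvalues of $\Lambda_0$ on $\mathbf 1^\perp$. Let $\lambda$ be the largest of these eigenvalues and $y_0$ its column. The vector $s_0=(I-Q)y_0$ has entries $O(n^{-1/2})$, and $s_0^Ty_0\ge3/4$. From $\lambda\,s_0^Ty_0=y_0^T\Lambda_0s_0$ we get $|\lambda|\le C\sqrt n$.

Put $\Lambda=\Lambda_0-\lambda I$ and $P=YY^T$. These matrices commute. On $\mathbf 1^\perp$ we have $\Lambda P\preceq0\preceq\Lambda(I-P)$.

Let $y=Qy$, and let $s$ be centered and cluster-wise constant, both with bounded entries. The bound on the principal angles gives $\|Py\|\le C\varepsilon\sqrt n$ and $\|(I-P)s\|\le C\varepsilon\sqrt n$. Also $\|\Lambda y\|$ and $\|\Lambda s\|$ are at most $Cn$. Therefore
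$$y^T\Lambda y\ge(\Lambda y)^TPy\ge-C\varepsilon n^{3/2},\qquad s^T\Lambda s\le(\Lambda s)^T(I-P)s\le C\varepsilon n^{3/2},$$
$$|y^T\Lambda_0s|=\big|(Py)^T\Lambda s+(\Lambda y)^T(I-P)s\big|\le C\varepsilon n^{3/2}.$$

Apply these bounds to the columns in (S11). The columns of $Z$ may be centered because $\Lambda_0\mathbf 1=0$, and the terms in $\lambda$ cancel because $\|B\|_F=\|S\|_F$. Every $\Psi\in\mathcal T$ thus satisfies
$$\big\langle X(v)+(\boldsymbol\theta^Tv)N,\Psi\big\rangle\ge-C\varepsilon n^{3/2}.$$
For small $\varepsilon$ this contradicts (S15). ∎

### G. Proofs of Theorem 2(a), Theorem 2(c) and Corollary 1

When $\theta=0$, the optimum in (3) is $u=\sqrt{2\alpha}\,g_+$. So $\Delta(\alpha)=\sqrt{\alpha/2}-\sqrt{\Gamma(0)}$ and $\alpha^*=2\Gamma(0)$. Under pure noise, Theorem 1 applies to every sequence of partitions in $\mathcal P$, so its error probability tends to zero uniformly. Markov's inequality gives Theorem 2(a).

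For equal proportions, convexity and symmetry allow us to take all $\rho_k$ equal, which gives (4). The inequality $\mathbb E\rho+\mathbb E\rho^{-1}\ge2$ and the choice $\rho=1$ give the two general bounds.

For $K=2$, write $b=\mathbb E\rho+\mathbb E\rho^{-1}$ and $f=\sqrt2\rho-g$, so that $\alpha^*=2+\min\{b^2+2\operatorname{Var}f\}$. The choice $\rho=me^{sg-s^2/2}$ with $m=1.16$ and $s=0.325$ gives
$$\alpha^*\le4+\big(m+e^{s^2}/m\big)^2+4m^2\big(e^{s^2}-1\big)-4\sqrt2\,ms<6.96.$$

For the lower bound, let $\omega=e^{-sg-s^2}$, so that $\mathbb E\omega^2=1$. Taking expectations in $\rho\omega^2+\rho^{-1}\ge2\omega$ gives
$$b+\operatorname{Cov}(f,\omega^2)/\sqrt2\ge2e^{-s^2/2}+\sqrt2\,s.$$
The Cauchy–Schwarz inequality with $s=0.29$ now yields
$$\alpha^*\ge2+\frac{4\big(2e^{-s^2/2}+\sqrt2\,s\big)^2}{3+e^{4s^2}}>6.92.$$
This proves Theorem 2(c).

For Corollary 1, let $y$ be a unit vector supported on $\mathcal C_k$ with zero sum. By Theorem 1(a),
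$$n\hat t^w<y^T\mathbf L^wy=y^T\mathbf L_k^wy+(n-n_k)\hat t^w.$$
Hence $\lambda_2(\mathbf L_k^w)>n_k\hat t^w$ for every $k$. When all $n_k$ are equal, this implies (5). ∎
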